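\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Dw}{\mathcal{D}^w}
\newcommand{\Dh}{\widehat{\mathcal{D}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ALG}{SF-UCB}

\title{Seed Set Thresholds for Safe Gaussian Process Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that must respect an unknown safety constraint has to start from a seed set of actions known to be safe, and such seeds are expensive. In this paper, we determine how many are needed when the constraint is sampled from a Gaussian Process (GP) and the decision set consists of $N$ random points in a high dimension $d$. For every kernel with a bounded Lipschitz feature map, the answer comes from one comparison. Exploration with failure probability $\delta$ gets past $n$ distinct actions if the top $n$ eigenvalues of the kernel carry more than a fraction $\log(n/\delta)/\log(N/\delta)$ of its variance, and no algorithm gets past them if they carry less. The positive half is attained by a two-phase algorithm called \ALG, which tries the safest untried action first. For polynomial kernels of degree $p$, we find the exact order $d^{k^*}$ of the seed size that separates linear regret from the regret of GP-UCB. It can be as small as $d$, whereas the existing guarantee requires order $d^p$. For the squared exponential kernel with $N=d^{\log d}$, the threshold is $d$ up to logarithmic factors, whereas the existing guarantee requires about $d^d$.
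\end{abstract}

\section{Introduction}
In stochastic bandit optimization, a learner repeatedly picks an action $\x$ and sees a noisy value of an unknown reward $f(\x)$. In medical or engineering applications, every action must also satisfy a constraint $g(\x)\ge h$, where $g$ is unknown as well. The usual approach models both functions as GPs, starts from a \emph{seed set} of safe actions, and uses what it measures there to certify further actions \cite{sui15,sui18}.

Whether this process ever reaches the best safe action depends on the seed set. Most guarantees avoid the question by competing only with the actions that turn out to be reachable. Amani, Alizadeh and Thrampoulidis \cite{amani} gave a condition under which their algorithm SGP-UCB has sublinear regret against the global optimum among actions with a fixed safety margin: the seeds must span the feature space of the constraint. This takes order $d^p$ seeds for a polynomial kernel of degree $p$ on $\mathbb R^d$. Their version for the squared exponential (SE) kernel takes about $d^d$. In their experiments on random decision sets, performance improves markedly as the seed set grows. It was left unresolved whether so many seeds are necessary, and what the right requirement is.

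In this paper, we answer this question for random decision sets in high dimension. The requirement is not the dimension of the feature space. A learner that can predict even a small part of $g$ can rank the $N$ actions, and if $N$ is large, the top of the ranking is very likely to be safe. Playing those actions improves the prediction, which makes a longer part of the ranking safe. We identify when this cascade continues and when it stalls, in terms of the spectrum of the kernel (Theorems \ref{thm:expand} and \ref{thm:stall}). The negative result holds for all algorithms, even with noiseless observations and unlimited time. We then derive regret bounds and matching impossibility results for the two kernel families studied in \cite{amani} (Theorems \ref{thm:regret}--\ref{thm:infinite}).

\noindent{\bf Notation.} All limits are taken as $d\to\infty$, and \emph{whp} means with probability tending to one. We write $\Psi(u)=\Pr(\mathcal N(0,1)\ge u)$. Norms are Euclidean or Hilbert norms unless marked otherwise. The letter $C$ denotes constants that depend only on the constant $K$ below.

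\subsection{Problem Statement}\label{sec:problem}
The learner is shown a decision set $\Dc_0=\{\x^{(1)},\dots,\x^{(N)}\}$ drawn i.i.d.\ from a distribution $\nu$ on $\mathbb R^d$. At round $t$ it plays $\x_t\in\Dc_0$ and observes $f(\x_t)$ and $g(\x_t)$, each with independent $\mathcal N(0,\sigma^2)$ noise. Here $f\sim GP(0,k_f)$ with $k_f(\x,\x)\le1$, and $g\sim GP(0,k_g)$. The objects $f$, $g$ and $\Dc_0$ are independent. An action is \emph{safe} if $g(\x)\ge h$, for a known $h$.

\noindent{\bf Seed set.} Before the first round, the actions $\x^{(1)},\dots,\x^{(m)}$ are \emph{screened}: the learner is told which of them are safe. The safe ones form the seed set $\Dw$. Its size is of order $m$ (Lemma \ref{lem:count}).

\noindent{\bf Goal.} A policy is \emph{$\delta$-safe} if the probability that it ever plays an unsafe action is at most $\delta$. Policies may be randomized, and may halt (for instance when $\Dw$ is empty). The regret is $R_T=\sum_{t=1}^T(f(\x^*)-f(\x_t))$, where $\x^*$ maximizes $f$ over all safe actions. We ask for which $m$ a $\delta$-safe policy can have sublinear regret and, more generally, how many distinct actions it can try.

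\noindent{\bf Regularity Assumptions.} Write $k_g(\x,\y)=\ip{\varphi(\x)}{\varphi(\y)}$ for a feature map $\varphi$ into a separable Hilbert space. Let $\bar\varphi=\E_\nu\varphi$ and $\varphi_0=\varphi-\bar\varphi$. Everything may depend on $d$, except for a constant $K\ge1$ such that the following hold.
\begin{enumerate}
\item[(A1)] $N\to\infty$, $\log^3N=o(d)$, $1\le m\le N/2$, $N^{-K}\le\delta\le1/2$, $|h|\le K$ and $0<\sigma\le K$.
\item[(A2)] For every $n$, every $1$-Lipschitz function $F$ of $n$ independent samples from $\nu$ satisfies $\Pr(|F-\E F|>u)\le2e^{-du^2/K}$ for all $u>0$.
\item[(A3)] On the support of $\nu$, $\|\varphi(\x)\|\le K$ and $\|\varphi(\x)-\varphi(\y)\|\le K\|\x-\y\|$. The units of $g$ are such that $\E_\nu\|\varphi_0\|^2=1$.
\end{enumerate}
Assumption (A2) says that the actions are truly high-dimensional. It holds for $\mathcal N(0,\mathbf I/d)$ and for the uniform distributions on the unit sphere, the unit ball and the cube $[0,d^{-1/2}]^d$ \cite{ledoux}. The kernel need not be stationary or of finite rank.

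\subsection{Related work}
The closest work is \cite{amani}. We take from it the Bayesian model, the two-phase design and the question of seed size. SafeOpt \cite{sui15} and StageOpt \cite{sui18} accept any seed set and converge within a set that is reachable by Lipschitz steps. Later analyses describe reachability through the GP posterior \cite{bottero,hubotter}. The paper \cite{li} bounds how far a GP-based safe set can extend from its data, and \cite{sridharan} shows that non-expandable safe sets obstruct low regret. Global regret bounds are known when the constraint is monotone in one variable and a whole face of the domain is safe \cite{losalka}. Exploring under a bound on the failure probability goes back at least to \cite{schreiter}. We know of no earlier matching upper and lower bounds on the size of the seed set.

Several ideas come from other areas. Eigenvalue bounds on the error of GP regression are classical \cite{micchelli,ferrari}. Kernel regression on a high-dimensional sphere is known to learn one polynomial degree at a time from i.i.d.\ samples \cite{ghorbani}. Our samples are instead selected adaptively from rare regions, so we need estimates that hold for all subsets of $\Dc_0$ at once. We obtain them by playing concentration of measure against a union bound, in the spirit of \cite{bubeck}. Our count of highly ranked but unsafe actions is a two-level random energy calculation \cite{derrida}. The cascade itself resembles bootstrap percolation \cite{janson}.

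\section{A Safest-First GP-UCB Algorithm}
\ALG\ is summarized in Algorithm \ref{alg}. Throughout, let
\[
L:=\log(N/\delta).
\]
The \emph{risk} $\rho(\x)$ of an action is the posterior probability that $g(\x)<h$, given the screening results and the constraint observations so far. This posterior is the usual Gaussian one, conditioned on the polyhedron described by the screening results. Seeds have risk zero.

\begin{algorithm}[ht]
\caption{\ALG$(\delta,n_1)$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Expansion phase:} set $B\gets\delta/2$.
\For{step $=1,\dots,\min\{n_1,N\}$}
\State Let $\x$ be the unplayed action of least risk, breaking ties by the smallest index.
\State If $\rho(\x)>B$, leave the loop.
\State Set $B\gets B-\rho(\x)$, play $\x$ for $\lceil L^2\rceil$ rounds, and update the risks.
\EndFor
\State \textbf{Exploration-exploitation phase:} set $\Dh=\{\x\in\Dc_0:\rho(\x)\le\delta/(2N)\}$.
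\State Run GP-UCB \cite{srinivas} afresh on $\Dh$ with confidence parameter $\delta$ (halt if $\Dh$ is empty).
\end{algorithmic}
\end{algorithm}

\subsection{First Phase: Expansion phase}
The algorithm plays the seeds and then keeps going, always to the safest action that it has not tried. It is charged only for the risk of the actions that it plays. The probability of a violation in this phase is at most the expected total charge, which is at most $\delta/2$.

\subsection{Second Phase: Exploration-Exploitation phase}
The algorithm now fixes the set $\Dh$ and optimizes $f$ on it. By a union bound, $\Dh$ contains an unsafe action with probability at most $\delta/2$. Hence \ALG\ is $\delta$-safe for every kernel, decision set and seed size. It remains to find out how far it gets.

\section{Seed Size and Regret Analysis of \ALG}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\E_\nu[\varphi_0\otimes\varphi_0]$. They are the Mercer eigenvalues of the centered kernel, and they sum to one. Our results compare the two curves
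\[
\Lambda(n):=\sum_{j\le n}\lambda_j
\qquad\text{and}\qquad
\ell(n):=\frac{\log(n/\delta)}{\log(N/\delta)} .
\]
The following heuristic explains why. After trying $n$ actions, a learner can predict a part of $g$ of variance about $q=\Lambda(n)$. The $n$ best predictions are then about $\sqrt{2q\log(N/n)}$. The remaining part of $g$ has variance $1-q$, so it makes each of these actions unsafe with probability about $(n/N)^{q/(1-q)}$. Doubling the number of tried actions is affordable when $n(n/N)^{q/(1-q)}\le\delta$, that is, when $q\ge\ell(n)$.

\begin{theorem}[Expansion]\label{thm:expand}
Fix $\eta>0$. Let $r_0\le n_1$ be positive integers such that $m/r_0\to\infty$ and
\[
\Lambda(n)\ge\ell(n)+\eta\qquad\text{for all } r_0\le n\le n_1 .
\]
Then whp the first phase of \ALG$(\delta,n_1)$ plays $n_1$ distinct actions.
\end{theorem}

\begin{theorem}[Stalling]\label{thm:stall}
Fix $\eta>0$. Let $n$ be a positive integer such that
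\[
\Lambda(m+n)\le\ell(n)-\eta .
\]
Then every $\delta$-safe policy plays $n$ distinct unscreened actions with probability at most $\delta+o(1)$. This holds even if the policy knows $f$, is given the values of $g$ at all screened actions, observes $g$ without noise, and runs forever.
\end{theorem}

The proofs are in Appendices \ref{app:expand} and \ref{app:stall}. Up to the slack in the two statements, safe exploration ends at the first $n$ beyond the seed size at which $\Lambda$ falls below $\ell$. If this does not happen until the spectrum is nearly exhausted, the learner finds the global optimum.

\begin{theorem}[Regret bound]\label{thm:regret}
Let $D$ be the least $n$ with $\Lambda(n)\ge1-L^{-2}$. Fix $\eta>0$, and suppose that $\Lambda(n)\ge\ell(n)+\eta$ for all $r_0\le n\le D$, where $r_0\le D$ and $m/r_0\to\infty$. Run \ALG\ with $n_1=\lceil L^2\rceil D$, and let $T'=\lceil L^2\rceil^2D$. With probability at least $1-2\delta-o(1)$, for all $T$,
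\begin{equation}\label{eq:regret}
R_T\le\sqrt{8L}\;T'+\sqrt{C_1T\beta_T\gamma_T}.
\end{equation}
Here $C_1=8/\log(1+\sigma^{-2})$, $\beta_T=2\log(NT^2\pi^2/6\delta)$, and $\gamma_T$ is the maximal information gain \cite{srinivas} of $k_f$ on $\Dc_0$.
\end{theorem}

See Appendix \ref{app:regret} for the proof.

In the next two subsections, $\nu$ is uniform on the unit sphere and
\begin{equation}\label{eq:kernel}
k_g(\x,\y)=\sum_{j\ge0}\xi_j(\x^T\y)^j,\qquad \xi_j\ge0,\qquad\sum_{j\ge1}\xi_j=1,\qquad\sum_{j\ge1}j\xi_j<\infty,
\end{equation}
with coefficients that do not depend on $d$. Up to scaling, this covers the linear, polynomial, SE and rational quadratic kernels. We set $\delta=d^{-b}$ and, unless stated otherwise, $N=\lceil d^a\rceil$, for constants $a,b>0$. For $k\ge0$ define
\[
Q_k:=\xi_1+\dots+\xi_k,\qquad \kappa_k:=(a+b)Q_k-b .
\]
Thus $\ell(n)$ reaches $Q_k$ at $n=d^{\kappa_k+o(1)}$.

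We say that \emph{safe optimization fails} if there is $c>0$ such that every $\delta$-safe policy, even with the advantages listed in Theorem \ref{thm:stall}, whp never plays any of the $\lceil d^c\rceil$ actions of highest reward. Here we assume that $f$ has no ties on $\Dc_0$. For any fixed $\epsilon\ge0$, these actions whp include one with $g\ge h+\epsilon$ (Lemma \ref{lem:count}). Failure therefore implies regret linear in $T$, also against the weaker benchmark of \cite{amani}.

\subsection{Constraint with finite-dimensional RKHS}
\begin{theorem}[Seed threshold for polynomial kernels]\label{thm:finite}
Let the kernel \eqref{eq:kernel} have degree $p<a$, and assume $\kappa_{k-1}\ne k$ for $1\le k\le p$. Define
\[
k^*:=\max\Big\{1\le k\le p:\ \xi_1+\dots+\xi_{k-1}<\frac{k+b}{a+b}\Big\}.
\]
\begin{enumerate}
\item[(a)] If $m/d^{k^*}\to\infty$, then whp \ALG\ satisfies \eqref{eq:regret} with $T'=O(d^p\log^4d)$.
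\item[(b)] If $m/d^{k^*}\to0$, then safe optimization fails.
\end{enumerate}
\end{theorem}
The value $k=1$ always qualifies. If $\xi_1>0$, then $k^*=1$ for all large $a$, whatever the degree. A large decision set is thus a substitute for a large seed set.

\subsection{Constraint with infinite-dimensional RKHS}
With polynomially many actions, a constant part of $g$ now stays unpredictable. We can still compute how far exploration gets. With slightly more actions, the obstacle disappears for the SE kernel.

\begin{theorem}[Kernels of infinite rank]\label{thm:infinite}
Let infinitely many $\xi_j$ in \eqref{eq:kernel} be positive.
\begin{enumerate}
\item[(a)] Let $m=\lceil d^s\rceil$ with $0<s<a$. Then safe optimization fails.
\item[(b)] Suppose moreover that $s$ is not an integer and that $\kappa_i\ne i+1$ for all $i$. Let $k$ be the least integer with $k\ge\lfloor s\rfloor$ and $\kappa_k<k+1$, and put $\kappa^*=\max\{s,\kappa_k\}$. For every $\eta>0$, whp \ALG$(\delta,N)$ plays at least $d^{\kappa^*-\eta}$ distinct actions, and any $\delta$-safe policy whp plays at most $d^{\kappa^*+\eta}$.
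\item[(c)] Let $k_g$ be an SE kernel with a fixed lengthscale, and let instead $\log^2d\le\log N=o(d^{1/3})$. If $m/d\to\infty$, then whp \ALG\ satisfies \eqref{eq:regret} with $T'=d^{O(\log\log N)}$.
\end{enumerate}
\end{theorem}
Theorems \ref{thm:finite} and \ref{thm:infinite} are proved in Appendix \ref{app:sphere}. By Proposition \ref{prop:first}(b) below, the seed size in part (c) is optimal up to a factor $\log N$.

\section{Comparison to existing algorithms}
We first compare with SGP-UCB \cite{amani}. Its regret bound has the same form as \eqref{eq:regret}. For a kernel of degree $p$ its first phase lasts at least order $d^p$ rounds, so the two first phases differ by at most polylogarithmic factors in its favor. The important difference lies in the hypothesis. SGP-UCB explores only the seeds, which must therefore determine $g$ on their own. \ALG\ needs only enough seeds to start the cascade. On the other hand, the guarantee of \cite{amani} is non-asymptotic and allows any finite decision set.

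Second, guarantees based on Lipschitz reachability \cite{sui15,sui18} say nothing beyond the seed set in our regime. On the sphere, whp all distances between actions are $\sqrt2+o(1)$. By Lemma \ref{lem:count} and a union bound, both $\max g$ and $-\min g$ over $\Dc_0$ are $(1+o(1))\sqrt{2\log N}$. A valid Lipschitz constant times any distance thus exceeds every safety margin, and no step can be taken.

Third, it is customary to use a confidence parameter $\beta\ge2\log(N/\delta)$, which is designed to keep the risk of each certified action below $\delta/N$. Call a policy \emph{uniformly cautious} if it plays an unscreened action only when its risk is at most $\delta/N$. This requirement looks like a loose constant, but it can change the exponent of the seed size.

\begin{proposition}[The first step]\label{prop:first}
Assume (A1)--(A3).
\begin{enumerate}
\item[(a)] If $\Lambda(m+1)\le1/2-\eta$ for a fixed $\eta>0$, then whp a uniformly cautious policy never plays an unscreened action.
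\item[(b)] If $m=o(d/\log N)$ and $\delta\to0$, then the same holds for every $\delta$-safe policy.
\end{enumerate}
\end{proposition}
The proof is in Appendix \ref{app:stall}. For the kernel $(1+\x^T\y)^p$ we have $Q_k<1/2$ whenever $k<p/2$. By \eqref{eq:stair} below, uniformly cautious policies therefore need at least order $d^{\lceil p/2\rceil}$ seeds, however large $a$ is. The true threshold is $d$ for large $a$.

\section{Examples}
Take $\delta=1/d$, so that $b=1$.

\noindent{\bf Cubic kernel.} For $(1+\x^T\y)^3$ we have $(\xi_1,\xi_2,\xi_3)=(3,3,1)/7$. The seed threshold is $d^3$ for $3<a<11/3$, it is $d^2$ for $11/3<a<6$, and it is $d$ for $a>6$. The spanning condition of \cite{amani} has the right order only in the first range.

\noindent{\bf SE kernel.} For unit lengthscale, $\xi_j=1/((e-1)j!)$. Let $1<s<2$. As $a$ increases through $3e-4\approx4.155$, the exponent $\kappa^*$ jumps from $2$ to $33/8=4.125$. Just below this value, every safe learner stalls before it can learn the quadratic part of $g$. Just above it, \ALG\ learns the quadratic, cubic and quartic parts in turn.

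\section{Discussion and future work}
We showed that, on a random decision set in high dimension, the reach of safe exploration is decided by the position of the cumulative spectrum $\Lambda(n)$ relative to $\log(n/\delta)/\log(N/\delta)$. Trying the safest action first attains this limit.

Several questions remain. We determine the order of the seed threshold but not its leading constant, and we exclude the cases in which the two curves touch. The analysis assumes that risks are evaluated exactly, which means computing Gaussian measures of polyhedra. Our results are asymptotic and we report no experiments, so their accuracy at moderate $d$ is untested. Finally, low-dimensional decision sets, on which a learner can advance through nearby actions, need a different theory.

\appendix
\section{Preliminary lemmas}
Write $g(\x)=\ip{\theta}{\varphi(\x)}$, where $\theta$ has independent standard normal coordinates, and let $\bar g=\ip{\theta}{\bar\varphi}$. The variance of $\bar g$ is at most $K^2$. By (A1), $\log N\le L\le(K+1)\log N$. We often use $N=\delta e^L$ and $n=\delta e^{\ell(n)L}$. Put $\zeta=C\sqrt{L/d}$ with $C$ large enough for the next lemma. By (A1), $\zeta L\to0$.

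\begin{lemma}\label{lem:geom}
Let $0\preceq A\preceq I$ be a fixed operator, and let $\x,\y\sim\nu$ be independent. With probability at least $1-N^{-10}$, each of
\[
\ip{\varphi_0(\x)}{A\varphi_0(\x)},\qquad\ip{\varphi_0(\x)}{A\varphi_0(\y)},\qquad\ip{\varphi(\x)}{A\varphi(\x)}
\]
is within $\zeta$ of its mean. The first two means are $\tr(A\Sigma)$ and $0$. Moreover, $\lambda_1\le C/d$.
\end{lemma}
\begin{proof}
The three functions are $4K^2$-Lipschitz by (A3), so (A2) applies. For a unit vector $w$, the function $\ip{w}{\varphi_0(\x)}$ is $K$-Lipschitz. Its variance $\ip{w}{\Sigma w}$ is therefore at most $C/d$.
\end{proof}

For a fixed $A$, the conclusion holds whp for all actions and all pairs of distinct actions at once. We use this for $A=I$ without further mention.

\begin{lemma}\label{lem:count}
(a) Let $Z_1,\dots,Z_M$ be centered and jointly Gaussian, with covariance matrix entrywise within $\zeta$ of $qI$, where $q\le1$ is bounded away from zero. Let $0\le u=O(\sqrt L)$ and $p_0=\Psi(u/\sqrt q)$. If $Mp_0\to\infty$, then whp at least $Mp_0/2$ of the $Z_i$ exceed $u$.

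(b) Let $M\to\infty$, $\omega\to\infty$, and fix $\epsilon\ge0$. Among $M$ distinct actions chosen independently of $g$, whp at least $M/\omega$ satisfy $g(\x)\ge h+\epsilon$.
\end{lemma}
\begin{proof}
(a) We have $p_0\ge e^{-O(L)}$. Compare the law of $(Z_i,Z_l)$ with $\mathcal N(0,qI)$ on a disc whose radius is a large constant times $\sqrt L$. Outside the disc, both laws have mass $o(p_0^2)$. Inside it, the ratio of their densities is $e^{O(\zeta L)}=1+o(1)$. So $\Pr(Z_i>u,Z_l>u)=(1+o(1))p_0^2$, and likewise $\Pr(Z_i>u)=(1+o(1))p_0$, uniformly over $i\ne l$. Chebyshev's inequality gives the claim.

(b) Condition on the actions and apply (a) to $g(\x)-\bar g$, with $q=1$ and a constant $u$. The failure probability is at most $\Pr(\bar g<h+\epsilon-u)+o(1)$. Now let $u$ grow.
\end{proof}

The next lemma shows that \emph{every} set of $n$ actions teaches the learner the leading part of $g$, however the set was selected. Let $e_j$ be orthonormal eigenvectors of $\Sigma$. The functions $\psi_0=1$ and $\psi_j=\ip{e_j}{\varphi_0}/\sqrt{\lambda_j}$, for $\lambda_j>0$, are orthonormal in $L^2(\nu)$. The coefficients of $g$ along them are $g_j=\ip{\theta}{\E_\nu[\psi_j\varphi]}$. Thus $g_0=\bar g$ and $g_j=\sqrt{\lambda_j}\ip{\theta}{e_j}$.

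\begin{lemma}\label{lem:design}
Let $n\le N$, let $J\subseteq\{j:\lambda_j\ge1/n\}$, and put $J_0=J\cup\{0\}$. Whp the following holds for every set $S$ of $n$ actions. The Gaussian posterior variances of the $g_j$, $j\in J_0$, for the design with one noisy observation at each point of $S$, sum to at most
\[
C|J_0|/n+CL^2/d .
\]
\end{lemma}
\begin{proof}
For a design $X=(\x_1,\dots,\x_n)$ and a matrix $A\in\mathbb R^{J_0\times n}$, the linear estimator of $(g_j)_{j\in J_0}$ with weights $A$ has mean squared error
\[
\mathrm{err}(A,X)^2=\sum_{j\in J_0}\Big\|\E_\nu[\psi_j\varphi]-\sum_iA_{ji}\varphi(\x_i)\Big\|^2+\sigma^2\|A\|_F^2 .
\]
Let $F(X)$ be the minimum of $\mathrm{err}(A,X)$ over $\|A\|_{\rm op}\le\alpha$, with $\alpha$ chosen below. The sum of the posterior variances is at most $F(X)^2$. By (A3), each $\mathrm{err}(A,\cdot)$ is $K\|A\|_{\rm op}$-Lipschitz, so $F$ is $K\alpha$-Lipschitz.

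Let $X\sim\nu^{\otimes n}$ and take $A_{ji}=\psi_j(\x_i)/n$. Then $\E\,\mathrm{err}^2\le|J_0|(K^2+\sigma^2)/n$. To bound $\|A\|_{\rm op}$ we use the matrix Chernoff inequality \cite[Theorem 5.1.1]{tropp}. It says that a sum $Y$ of independent positive semidefinite $r\times r$ matrices, each of norm at most $R$, satisfies $\E\|Y\|_{\rm op}\le(e-1)\|\E Y\|_{\rm op}+R\log r$. We have $\sum_{j\in J_0}\psi_j^2\le1+4K^2n$ and $|J_0|\le n+1$. Taking $Y=n^2AA^T$ gives $\E\|A\|_{\rm op}^2\le CL/n$.

Choose $\alpha^2=4CL/n$. By Markov's inequality, $F(X)^2\le4|J_0|(K^2+\sigma^2)/n$ with probability at least $1/2$. By (A2), with probability at least $1-2N^{-2n}$,
\[
F(X)\le C\sqrt{|J_0|/n}+C\alpha\sqrt{nL/d}.
\]
The last term is at most $CL/\sqrt d$. A union bound over the at most $N^n$ sets $S$ finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:expand}}\label{app:expand}
We analyze the \emph{unstopped run}, which ignores the budget and continues for $N$ steps. The algorithm agrees with it until it leaves the loop. It suffices to show that whp the first $n_1$ steps have total risk $o(\delta)$.

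Let $\mathcal H_t$ consist of $\Dc_0$, the screening results and the constraint observations of the first $t$ steps. Let $\Gamma_t=(I+\sigma^{-2}\sum\varphi(\x)\otimes\varphi(\x))^{-1}$, where the sum runs over all rounds of those steps. For $Y=\ip{\theta}{w}$, put $v_t(Y)=\ip{w}{\Gamma_tw}$. This is the posterior variance computed without the screening results.

\begin{lemma}\label{lem:post}
Consider at most $N+1$ variables $Y=\ip{\theta}{w}$, with each $w$ determined by $\Dc_0$. Let $v>0$ be deterministic and let $\Delta=\sqrt{12vL}$. Whp the following holds for all $t\le N$ and all these $Y$ with $v_t(Y)\le v$. The law of $Y$ given $\mathcal H_t$ puts mass at least $1-e^{-5L}$ within distance $2\Delta$ of the realized value of $Y$.
\end{lemma}
\begin{proof}
Given $\mathcal H_t$, the vector formed by $Y$ and the values of $g$ on $\Dc_0$ is a Gaussian vector conditioned on a convex set. By the Brascamp--Lieb inequality \cite{bl}, such conditioning does not increase the variance of any linear functional. Tilting this law by $e^{\beta Y}$ only shifts the mean of the underlying Gaussian. So the log-moment generating function of $Y$ has second derivative at most $v_t(Y)$ everywhere. When $v_t(Y)\le v$, this gives
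\[
\Pr\big(|Y-\E[Y\mid\mathcal H_t]|>\Delta\ \big|\ \mathcal H_t\big)\le2e^{-6L}\le e^{-5L}.
\]
By a union bound over $t$ and $Y$, whp each realized value is also within $\Delta$ of its posterior mean.
\end{proof}

\begin{lemma}\label{lem:loo}
Let $P$ be a fixed orthogonal projection. Let $G(\x)$ denote either $\ip{\theta}{P\varphi_0(\x)}$ or $g(\x)$. Whp, for all $t$ and all unscreened actions $\x$ not played in the first $t$ steps,
\[
v_t(G(\x))\le\E_{\y\sim\nu}\,v_t(G(\y))+\zeta .
\]
\end{lemma}
\begin{proof}
For $i>m$, repeat the unstopped run with $\x^{(i)}$ deleted, keeping $g$ and the noise of each round the same. The resulting operator $\Gamma_t^{(i)}$ is independent of $\x^{(i)}$. The risk of an action does not depend on the other unscreened, unplayed actions. So $\Gamma_t=\Gamma_t^{(i)}$ as long as $\x^{(i)}$ has not been played. Apply Lemma \ref{lem:geom} to $\x^{(i)}$ with $A=P\Gamma_t^{(i)}P$ or $A=\Gamma_t^{(i)}$, and take a union bound over $i$ and $t$.
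\end{proof}

\noindent{\bf Completing the proof of Theorem \ref{thm:expand}.}
Let $\omega=\lfloor\min\{\sqrt{m/r_0},L\}\rfloor$, so that $\omega\to\infty$. By Lemma \ref{lem:count}(b), whp $|\Dw|\ge\omega r_0$. The first $\omega r_0$ steps then have risk zero. We prove the following for any given $r\in[r_0,n_1]$.

\emph{Claim. Let $n'=re^{\eta L/5}$. Whp the steps $t+1$ with $\omega r\le t<n'$ have total risk $o(\delta)$.}

The claim implies the theorem. Indeed, put $r_{i+1}=\lceil r_ie^{\eta L/6}\rceil$. For large $d$ we have $\omega r_{i+1}\le r_ie^{\eta L/5}$. So the ranges in the claim, taken over the $r_i\le n_1$, cover all the remaining steps up to $n_1$. There are at most $1+6/\eta$ such $r_i$.

\emph{Splitting $g$.} Write $\ell=\ell(r)$. The hypothesis gives $\ell\le1-\eta$, so $\omega r\le n'\le N$. Let $J=\{j\le r:\lambda_j\ge1/(\omega r)\}$, and let $P$ project onto the span of $\{e_j:j\in J\}$. Then, for large $d$,
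\[
q:=\tr(P\Sigma)\ge\Lambda(r)-1/\omega\ge\ell+\eta/2 .
\]
Write $g=\bar g+G+R$, where $G(\x)=\ip{\theta}{P\varphi_0(\x)}$ and $R(\x)=\ip{\theta}{(I-P)\varphi_0(\x)}$. Given $\Dc_0$, the fields $G$ and $R$ are independent. By Lemma \ref{lem:geom}, whp their covariance matrices on $\Dc_0$ are entrywise within $\zeta$ of $qI$ and $(1-q)I$. Set
\[
\alpha=1-\ell-\eta/4,\qquad u=\sqrt{2q\alpha L}.
\]
Then $\alpha\ge3\eta/4$, $\ 1-q+\zeta\le\alpha$, and $\alpha+q\ge1+\eta/4$.

\emph{There are many candidates.} Call an unscreened action a \emph{candidate} if $G(\x)>u$. We have $(N-m)\Psi(u/\sqrt q)=Ne^{-\alpha L+o(L)}=re^{\eta L/4+o(L)}$. By Lemma \ref{lem:count}(a), whp there are at least $2n'$ candidates. At least $n'$ of them are unplayed at each time $t<n'$.

\emph{The learner recognizes them.} We have $\E_{\y}v_t(G(\y))=\sum_{j\in J}v_t(g_j)$. Apply Lemma \ref{lem:design} with $n=\omega r$, and then Lemma \ref{lem:loo}. Whp, for all $t\ge\omega r$ and all unplayed, unscreened $\x$, both $v_t(\bar g)$ and $v_t(G(\x))$ are at most
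\[
v:=C/\omega+CL^2/d+\zeta+L^{-1/2}=o(1).
\]
The number $\Delta=\sqrt{12vL}$ tends to infinity and is $o(\sqrt L)$. In particular, whp $\bar g\ge h-\Delta$. By Lemma \ref{lem:post}, for every unplayed candidate $\x$, the events $\{\bar g<h-3\Delta\}$ and $\{G(\x)<u-2\Delta\}$ each have posterior probability at most $e^{-5L}$. Outside these events, $g(\x)<h$ implies the event
\[
B_\x=\{G(\x)\ge u-5\Delta,\ \ R(\x)\le-(u-5\Delta)\}.
\]
So the risk of $\x$ after step $t$ is at most $\Pr(B_\x\mid\mathcal H_t)+2e^{-5L}$.

\emph{Their total risk is small.} By independence and the Gaussian tail bound,
\[
\sum_{\x\in\Dc_0}\Pr(B_\x\mid\Dc_0)\le N\exp\Big(-\frac{(u-5\Delta)^2}{2(q+\zeta)}-\frac{(u-5\Delta)^2}{2\alpha}\Big)
=Ne^{-(\alpha+q)L+o(L)}\le\delta e^{-\eta L/4+o(L)} .
\]
The process $\sum_\x\Pr(B_\x\mid\mathcal H_t)$ is a nonnegative martingale. By the maximal inequality, whp it never exceeds $\delta e^{-\eta L/8}$. Hence, for $\omega r\le t<n'$, some unplayed candidate has risk at most $\delta e^{-\eta L/8}/n'+2e^{-5L}$. The action chosen at step $t+1$ is no riskier. The total over these steps is at most $\delta e^{-\eta L/8}+2Ne^{-5L}=o(\delta)$. \qed

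\section{Proofs of Theorem \ref{thm:stall} and Proposition \ref{prop:first}}\label{app:stall}
Give the policy $\bar g$, the values of $g$ at the screened actions, and noiseless observations. Treat $f$ and the observation noise as part of its internal randomness. Given this randomness and $\Dc_0$, repeated plays reveal nothing about $g$. The policy is then a decision tree that queries distinct unscreened actions $\y_1,\y_2,\dots$ and may stop.

Let $\Pi_t$ be the orthogonal projection onto the span of $\bar\varphi$ and the features of the screened actions and of $\y_1,\dots,\y_t$. Put
\[
M_t(\x)=\ip{\theta}{\Pi_t\varphi_0(\x)},\qquad q_t(\x)=\|\Pi_t\varphi_0(\x)\|^2 .
\]
After $t$ queries, $g(\x)$ is conditionally Gaussian with mean $\bar g+M_t(\x)$ and variance $\|\varphi_0(\x)\|^2-q_t(\x)$. Whp this variance is at least $1-\zeta-q_t(\x)$ for every action. The rank of $\Pi_t$ is at most $m+t+1$, so
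\begin{equation}\label{eq:kyfan}
\tr(\Pi_t\Sigma)\le\Lambda(m+t+1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:stall}]
We may assume $n\le N-m$. Write $\ell=\ell(n)\le1$, and set
\[
q=\ell-\eta/2,\qquad\alpha=1-\ell+\eta/4,\qquad u=\sqrt{2q\alpha L}.
\]
For large $d$ we have $q\ge\Lambda(m+n)+\zeta$ and $1-\zeta-q\ge\alpha$.

\emph{Few queries are unusually well predicted.} Call query $t\le n$ \emph{atypical} if $q_{t-1}(\y_t)>q$. Consider first a fixed sequence of $n$ distinct unscreened indices. By \eqref{eq:kyfan} and Lemma \ref{lem:geom}, each query is atypical with probability at most $N^{-10}$, given the earlier points. So the probability that some sequence has at least $n/4$ atypical queries is at most
\[
N^n2^nN^{-10n/4}=o(1).
\]
This bound covers whichever sequence the policy chooses.

\emph{Few actions ever look very safe.} Call $\x$ \emph{promising} if $q_t(\x)\le q$ and $M_t(\x)\ge u$ for some $t$. The increments of $M_t(\x)$ are conditionally centered Gaussian, with predictable variances $q_t(\x)-q_{t-1}(\x)$. So $\exp(\beta M_t(\x)-\beta^2q_t(\x)/2)$ is a martingale of mean one. The maximal inequality with $\beta=u/q$ shows that $\x$ is promising with probability at most $e^{-u^2/2q}=e^{-\alpha L}$. The expected number of promising actions is at most $Ne^{-\alpha L}=ne^{-\eta L/4}$. Whp there are fewer than $n/4$.

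\emph{The other queries are too risky.} Whp $\bar g-h\le L^{1/4}$. A query that is neither atypical nor promising then has conditional mean at most $h+L^{1/4}+u$ and conditional variance at least $\alpha$. Its conditional probability of being unsafe is at least
\[
p_0:=\Psi\big((u+L^{1/4})/\sqrt\alpha\big)=e^{-qL-o(L)} .
\]
Let $W$ count the queries, up to and including the first unsafe one, whose conditional probability of being unsafe is at least $p_0$. Summing over the time of the first violation gives $p_0\,\E W\le\delta$. Therefore
\[
\Pr(W\ge n/2)\le\frac{2\delta}{np_0}=2e^{-(\ell-q)L+o(L)}=o(1).
\]
If the policy makes $n$ queries without a violation and the events above hold, then $W\ge n/2$. So it makes $n$ queries with probability at most $\delta+o(1)$.
\end{proof}

When $m\le n$, the theorem also holds if the policy chooses the screened actions adaptively. The only change is that the union bound runs over $N^{m+n}$ sequences, and $N^{2n}2^nN^{-10n/4}$ still tends to zero.

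\begin{proof}[Proof of Proposition \ref{prop:first}]
Let $q=\Lambda(m+1)+\zeta$. By \eqref{eq:kyfan} and Lemma \ref{lem:geom}, whp $q_0(\x)\le q$ for every unscreened $\x$. Since $N\Psi(\sqrt{2\log N})\to0$, whp also $M_0(\x)\le\sqrt{2q\log N}$ for all of them. If moreover $\bar g-h\le u$ for some $u\ge0$, the first query is unsafe with conditional probability at least
\[
p_0=\Psi\Big(\frac{u+\sqrt{2q\log N}}{\sqrt{1-\zeta-q}}\Big).
\]
(a) Take $u=L^{1/4}$. Then $p_0\ge e^{-(1-\eta)L}$ for large $d$. A uniformly cautious policy makes an unsafe first query with probability at most $\delta/N=e^{-L}$. So it makes a query with probability at most $e^{-L}/p_0+o(1)=o(1)$.

(b) Since $\lambda_1\le C/d$, we have $q\log N\to0$. For a constant $u$, it follows that $p_0\to\Psi(u)$. A query is made with probability at most $\delta/p_0+\Pr(\bar g-h>u)+o(1)$. Let $d\to\infty$ and then $u\to\infty$.
\end{proof}

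\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}
Since $\ell(n_1)=\ell(D)+o(1)$, the hypothesis of Theorem \ref{thm:expand} holds on $[r_0,n_1]$ with $\eta/2$. So whp the first phase agrees with the unstopped run for $n_1$ steps, which take $T'$ rounds.

\emph{All variances become small.} Let $J=\{j\le D:\lambda_j\ge1/n_1\}$. The eigenvalues outside $J$ sum to at most $2L^{-2}$. By Lemma \ref{lem:design}, whp
\[
\E_{\y}v_{n_1}(g(\y))\le2\sum_{j\in J_0}v_{n_1}(g_j)+4L^{-2}\le CL^{-2}+CL^2/d .
\]
Lemma \ref{lem:loo} transfers this bound, up to $\zeta$, to every unplayed, unscreened action. Every played action has $v_{n_1}(g(\x))\le\sigma^2/L^2$, because it was repeated. So all unscreened actions have $v_{n_1}(g(\x))\le v$, where $v:=CL^{-2}+CL^2/d+\zeta=o(1/L)$.

\emph{The optimum is certified.} Now $\Delta=\sqrt{12vL}\to0$. By Lemma \ref{lem:post}, whp every unscreened action with $g(\x)\ge h+2\Delta$ has risk at most $e^{-5L}\le\delta/(2N)$. These actions and all seeds belong to $\Dh$.

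Consider the $\lceil\Delta^{-1/2}\rceil$ actions of highest reward, which are chosen independently of $g$. By Lemma \ref{lem:count}(b), whp one of them is safe, so we may take $\x^*$ among them. Each has $g(\x)\in[h,h+2\Delta)$ with probability at most $2\Delta$, since the variance of $g(\x)$ is at least $1-\zeta$. So whp none of them does, and $\x^*\in\Dh$.

\emph{The regret.} With probability at least $1-\delta$ we have $|f|\le\sqrt{2L}$ on $\Dc_0$. The first phase then costs at most $\sqrt{8L}\,T'$. The set $\Dh$ is independent of $f$. By \cite[Theorem 1]{srinivas}, with probability at least $1-\delta$, the regret of GP-UCB against the best action of $\Dh$ is at most $\sqrt{C_1T\beta_T\gamma_T}$ for all $T$. Adding the two terms gives \eqref{eq:regret}. \qed

\section{Proofs of Theorems \ref{thm:finite} and \ref{thm:infinite}}\label{app:sphere}
We recall standard facts on spherical harmonics (see, e.g., \cite{ghorbani}). The harmonics of degree $j$ form a space of dimension $D_j$, which increases with $j$ and equals $(1+o(1))d^j/j!$ for fixed $j$. Let $Y_j(\x)\in\mathbb R^{D_j}$ list an orthonormal basis of this space, divided by $\sqrt{D_j}$. Then $\|Y_j(\x)\|=1$. The function $(\x^T\y)^j$ is a convex combination of the kernels $Y_i(\x)^TY_i(\y)$ with $i\le j$, and the weight of $i=j$ tends to one.

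So \eqref{eq:kernel} has the feature map $\varphi=(\sqrt{w_j}\,Y_j)_{j\ge0}$, where $w_j\to\xi_j$ and $\sum_{j>k}w_j\le\sum_{j>k}\xi_j$ for every $k$. We have $\|\varphi(\x)-\varphi(\y)\|^2\le\sum_jj\xi_j\|\x-\y\|^2$ and $\sum_{j\ge1}w_j\to1$. Hence (A3) holds after changing the units of $g$ by a factor $1+o(1)$. The eigenvalues of $\Sigma$ are $w_j/D_j$, with multiplicity $D_j$, for $j\ge1$. It follows that for every fixed $k\ge0$,
\begin{equation}\label{eq:stair}
\Lambda(n)\ge Q_k-o(1)\quad\text{if } n\ge2d^k,\qquad\qquad\Lambda(n)\le Q_k+o(1)\quad\text{if } n=o(d^{k+1}).
\end{equation}
For $N=\lceil d^a\rceil$ we also have
\begin{equation}\label{eq:line}
\ell(d^\kappa)-Q_k=\frac{\kappa-\kappa_k}{a+b}+o(1).
\end{equation}

Theorem \ref{thm:stall} alone does not imply linear regret. A learner that knows $f$ might aim its few queries at predicting $g(\x^*)$. The next lemma rules this out. It is a restricted isometry estimate for independent columns, in the spirit of \cite{alpt}.

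\begin{lemma}\label{lem:rip}
Let $X_i$ be at most $N$ independent random vectors with $\|X_i\|\le1$. Suppose that $\Pr(|\ip{w}{X_i}|>\tau\|w\|)\le N^{-20}$ for every fixed $w$. If $n\le N$ and $\tau^2n\to0$, then whp
\[
\sum_{i\ne l}c_ic_l\ip{X_i}{X_l}=o(1),
\]
uniformly over unit vectors $c$ with at most $n$ nonzero entries.
\end{lemma}
\begin{proof}
Round $n$ up to a power of two. Write $X_c=\sum_ic_iX_i$. Call $c$ \emph{$r$-sparse} if $\|c\|\le1$ and $c$ has at most $r$ nonzero entries. Let $M$ be the maximum of $\|X_c\|$ over $n$-sparse $c$. Let $H(r)$ be the maximum of $\ip{X_c}{X_{c'}}$ over $r$-sparse $c,c'$ with disjoint supports. Thus $H(1/2)=0$.

Let $r\in\{1,2,4,\dots,n\}$. There are at most $N^{5r}$ vectors $c$ that are $r$-sparse and have entries in $N^{-3}\mathbb Z$. For such a $c$, call an index $i$ outside its support \emph{exceptional} if $|\ip{X_c}{X_i}|>\tau\|X_c\|$. By independence, there are more than $r/2$ exceptional indices with probability at most $N^{-19r/2}$. So whp this happens for no $r$ and no $c$.

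Take $r$-sparse $c,c'$ with disjoint supports. Rounding the entries of $c$ toward zero onto the grid changes $\ip{X_c}{X_{c'}}$ by at most $1/N$. Deleting the non-exceptional entries of $c'$ changes it by at most $\tau M\sqrt r$, and leaves an $r/2$-sparse vector. Now do the same with the roles of the two vectors exchanged. This gives
\[
H(r)\le H(r/2)+2\tau M\sqrt r+2/N,\qquad\text{and hence}\qquad H(n)\le7\tau M\sqrt n+o(1).
\]
Splitting the support of $c$ at random into two parts shows that $|\sum_{i\ne l}c_ic_l\ip{X_i}{X_l}|\le4H(n)$. Therefore $M^2\le1+28\tau M\sqrt n+o(1)$. So $M\le2$ for large $d$, and $H(n)=o(1)$.
\end{proof}

\begin{lemma}\label{lem:fail}
Suppose that $\kappa_{k-1}<\min\{k,a\}$ for some $k\ge1$, that $m=o(d^k)$, and that $m\le N^{1-\eta}$ for a fixed $\eta>0$. Then safe optimization fails.
\end{lemma}
\begin{proof}
We use the setup of Appendix \ref{app:stall}. Pick $\kappa>0$ with $\kappa_{k-1}<\kappa<\min\{k,a\}$, and let $n=\lceil d^\kappa\rceil$. By \eqref{eq:stair}, \eqref{eq:line} and Theorem \ref{thm:stall}, whp the policy makes fewer than $n$ queries.

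\emph{Every unqueried action stays uncertain.} Since $\kappa_{k-1}<a$, we have $Q_{k-1}<1$. So $\xi_j>0$ for some $j\ge k$. Condition on the screened actions. For $i>m$, let $X_i$ be the component of $Y_j(\x^{(i)})$ orthogonal to $Y_j(\x^{(1)}),\dots,Y_j(\x^{(m)})$. These vectors are independent, with $\|X_i\|\le1$ and $\E\|X_i\|^2\ge1-m/D_j$. By Lemma \ref{lem:geom}, whp $\|X_i\|^2\ge1-o(1)$ for all $i$.

For fixed $w$, the variable $\ip{w}{X_i}$ is a spherical harmonic of degree $j$ in $\x^{(i)}$, with $L^2$ norm at most $\|w\|/\sqrt{D_j}$. By hypercontractivity \cite{beckner}, every harmonic $Y$ of degree $j$ satisfies $\|Y\|_{L^r}\le(r-1)^{j/2}\|Y\|_{L^2}$ for $r\ge2$. Markov's inequality with $r=20\log N$ gives the hypothesis of Lemma \ref{lem:rip}, with $\tau=e\,r^{j/2}/\sqrt{D_j}$. We have $\tau^2n\to0$ because $\kappa<j$.

So whp each $X_i$ is at distance at least $1-o(1)$ from the span of any $n-1$ others. The conditional variance of $g(\x)$ is the squared distance from $\varphi(\x)$ to the range of $\Pi_t$, and restricting to the degree-$j$ coordinates can only reduce this distance. Hence, after fewer than $n$ queries, every unscreened and unqueried action has conditional variance at least $w_j(1-o(1))\ge\xi_j/2$.

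\emph{The best actions are not played.} Let $\mathcal T$ consist of the $\lceil d^c\rceil$ actions of highest reward. It is independent of $g$. By exchangeability, it contains a screened action with probability at most $m|\mathcal T|/N$.

Fix a position in the reward ranking, let $\x\in\mathcal T$ be the action in that position, and put $u=\sqrt{b\xi_j(\log d)/2}$. The conditional mean of $g(\x)$ is a martingale with conditionally Gaussian increments, whose variances sum to at most $K^2$. As in Appendix \ref{app:stall}, it ever exceeds $u$ with probability at most $e^{-u^2/2K^2}=d^{-b\xi_j/4K^2}$.

Suppose that $\x$ is queried when its conditional mean is at most $u$ and its conditional variance is at least $\xi_j/2$. Then it is unsafe with conditional probability at least $\Psi((u+K)/\sqrt{\xi_j/2})=d^{-b/2-o(1)}$. By $\delta$-safety, such a query has probability at most $d^{-b/2+o(1)}$. For small enough $c>0$, a union bound over $\mathcal T$ finishes the proof.
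\end{proof}

\noindent{\bf Completing the proof of Theorem \ref{thm:finite}.}
The inequality in the definition of $k^*$ is equivalent to $\kappa_{k-1}<k$.

(a) For $k^*\le k<p$ we have $\kappa_k>k+1$. By \eqref{eq:stair} and \eqref{eq:line}, $\Lambda-\ell$ is then bounded below by a positive constant on $[2d^k,2d^{k+1}]$. Also $D\le2d^p$ and $p<a$, so $\Lambda(D)-\ell(D)$ is bounded below by a positive constant. Theorem \ref{thm:regret} applies with $r_0=\min\{2d^{k^*},D\}$.

(b) Apply Lemma \ref{lem:fail} with $k=k^*\le p<a$. \qed

\noindent{\bf Completing the proof of Theorem \ref{thm:infinite}.}

(a) Every $Q_k$ is less than one, so every $\kappa_k$ is less than $a$. Apply Lemma \ref{lem:fail} with any $k>a$.

(b) We may assume that $\eta$ is small. For the lower bound, if $\kappa^*=s$, the seeds suffice by Lemma \ref{lem:count}(b). Otherwise, put $r_0=2d^{\lfloor s\rfloor}$ and $n_1=\lceil d^{\kappa_k-\eta}\rceil$. For $\lfloor s\rfloor\le i<k$ we have $\kappa_i>i+1$, so $\Lambda-\ell$ is bounded below by a positive constant on $[2d^i,2d^{i+1}]$. By \eqref{eq:stair} and \eqref{eq:line}, the same holds on $[2d^k,n_1]$. Theorem \ref{thm:expand} applies, and \ALG$(\delta,N)$ has the same first $n_1$ steps.

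For the upper bound, put $n=\lceil d^{\kappa^*+\eta/2}\rceil$. Since $\kappa^*<k+1$, we have $m+n=o(d^{k+1})$. By \eqref{eq:stair}, \eqref{eq:line} and Theorem \ref{thm:stall}, whp at most $m+n\le d^{\kappa^*+\eta}$ distinct actions are played.

(c) For the SE kernel with lengthscale $l$, the coefficient $\xi_j$ is proportional to $l^{-2j}/j!$. With $k=\lceil\log L\rceil$, this gives $\sum_{j>k}\xi_j=o(L^{-2})$. The polynomials of degree at most $k$ have dimension at most $(d+1)^k$, so $D\le(d+1)^k$. Since $\log d\le\sqrt L$, we get $\ell(D)=o(1)$. On the other hand, $\Lambda(n)\ge\xi_1-o(1)$ for $n\ge2d$, and $D\ge2d$, both by \eqref{eq:stair}. Theorem \ref{thm:regret} applies with $r_0=2d$ and $\eta=\xi_1/2$. \qed

\end{document}
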